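# The Exact Regularization Threshold of the Linearized Bregman Method for Smoothly Distributed Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized Bregman method solves the basis pursuit problem exactly once its parameter passes a finite threshold $\alpha_\infty$. This paper bounds the threshold without assuming sparsity. Fix $b\neq0$, and let the $m\times n$ matrix $A$, $m<n$, have a density whose logarithm has Hessian at least $-\sigma^{-2}I$. Gaussian perturbations of an arbitrary matrix qualify, but the entries need not be Gaussian, centered, or independent. Let $x^*$ be the basis pursuit solution and $\mu=\|x^*\|_2^2/\|x^*\|_1\le\|x^*\|_\infty$. For $K\ge1$, the probability that $\alpha_\infty>t\mu$ while all $m$-column submatrices have norm at most $K\sigma\sqrt m$ is shown to be $O(K^2m^{3/2}\sqrt{\log(en/m)}/t)$. For standard Gaussian matrices and all $m<n$, the probability that $\alpha_\infty>t\mu$ equals $\min\{1,m^{3/2}\log(n/m)/t\}$ up to absolute constant factors. The exponent $3/2$ is therefore optimal.

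**Key words.** linearized Bregman, basis pursuit, exact regularization, smoothed analysis, random matrices.

**AMS subject classifications.** 65K10, 90C05, 90C31, 60B20.

## 1. Introduction

Consider a system $Ax=b$ with $b\ne0$, where $A\in\mathbb R^{m\times n}$ has columns $a_1,\dots,a_n$ and $1\le m<n$. Basis pursuit is the problem

$$\min\{\|x\|_1: Ax=b\}.\tag{1.1}$$

With a suitable step size, the linearized Bregman iteration converges [5] to the solution $x_\alpha$ of

$$\min\Big\{\|x\|_1+\frac1{2\alpha}\|x\|^2: Ax=b\Big\},\tag{1.2}$$

where $\|\cdot\|$ denotes the Euclidean norm or the induced operator norm. The main theorem of Yin [23, Theorem 2.8] says that $x_\alpha$ is constant and solves (1.1) for all large $\alpha$. Thus

$$\alpha_\infty:=\inf\{\alpha>0: x_\alpha\text{ solves (1.1)}\}$$

is finite. That theorem does not bound $\alpha_\infty$, and [23, Section 3] raises the question of how to choose $\alpha$. The choice matters because the dual step size guaranteed in [23] is of order $1/(\alpha\|A\|^2)$.

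The threshold scales with $b$. When (1.1) has a unique solution $x^*$, we measure it in units of

$$\mu:=\|x^*\|^2/\|x^*\|_1\le\|x^*\|_\infty .$$

The ratio $\alpha_\infty/\mu$ cannot be bounded in terms of the dimensions for all matrices. For $A=(1,\,1-\epsilon)$ with $0<\epsilon<1$, it equals $(1-\epsilon)/\epsilon$. Any such bound must therefore exclude some matrices, and we estimate how rare they are.

### 1.1. Contributions

Call a random matrix $A$ **$\sigma$-smooth** if it has a positive density $\rho$ on $\mathbb R^{m\times n}$ such that

$$\log\rho(A)+\frac{\|A\|_F^2}{2\sigma^2}\quad\text{is convex}.$$

Write $A_S$ for the submatrix with columns in $S$, and put

$$\|A\|_{(m)}:=\max_{|S|\le m}\|A_S\|,\qquad L:=\log(en/m).$$

The letters $c,C$ denote positive absolute constants that may change between occurrences.

The main result, Theorem 2.5, states that for every $\sigma$-smooth $A$, every fixed $b\ne0$, every $K\ge1$, and every $t>0$,

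$$\mathbb P\Big(\alpha_\infty>t\mu,\ \ \|A\|_{(m)}\le K\sigma\sqrt m\Big)\le \frac{C\,K^2m^{3/2}\sqrt L}{t}.\tag{1.3}$$

The bound holds in all dimensions and depends only logarithmically on $n$. It requires no sparsity, restricted isometry, independence, or rotational invariance. Corollary 2.6 applies it to small Gaussian perturbations of an arbitrary matrix, to independent non-Gaussian entries, and to noisy measurements of an arbitrary signal.

The second result, Theorem 2.8, treats standard Gaussian $A$ and fixed $b\ne0$. It shows that $\mathbb P(\alpha_\infty>t\mu)$ is within constant factors of $\min\{1,m^{3/2}\log(n/m)/t\}$ for all $m<n$. In particular, the power of $m$ in (1.3) cannot be lowered. We do not claim that the power of $K$ is optimal.

### 1.2. Earlier Work

**1.2.1. Existence and formulas.** Finiteness of the threshold for linear programs goes back to Mangasarian and Meyer [16]. Friedlander and Tseng [11] characterized exact regularization of convex programs by a Lagrange multiplier, and Schöpfer [19] studied polyhedral norms. González-Sanz and Nutz [12] expressed the threshold over a polytope as a maximum over its vertices. They also bounded it using the gap between the two best vertex values. These descriptions require information about the solved problem that is not controlled by its dimensions.

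**1.2.2. Sparse signals.** Lai and Yin [14] proved that $\alpha\ge10\|x^0\|_\infty$ suffices when $b=Ax^0$, $x^0$ is $k$-sparse, and the restricted isometry constant satisfies $\delta_{2k}\le0.4404$. Bruer et al. [4] obtained recovery conditions for Gaussian matrices from the statistical dimension. Such results give a much smaller threshold than (1.3), but only when a sparse signal is recovered exactly. For fixed $b$ and a matrix with a density, the solution has $m$ nonzero entries almost surely.

**1.2.3. Random linear programs.** The closest results are those of Friedlander, Kubal, Plan, and Scott [10], who bound the threshold for a Gaussian cost on a fixed polytope, and of Friedlander [9], who treats perturbed costs on 0/1 polytopes. They do not cover (1.1), where the cost is fixed and the feasible set is random. The margins that identify an optimal basis were studied for Gaussian data in [2, 7], and for Gaussian perturbations of all the data in [20]. Those works suggest polynomial thresholds in their models, but do not determine the order of $\alpha_\infty$.

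Several ideas below are borrowed. Determinant weights that suppress thin simplices are central to probabilistic analyses of the simplex method [3, 8, 21]. Estimating an inverse through the distance of a column from a subspace is standard [17]. Deleting one column follows the isolation method [1]. The Gaussian calculation is related to the facet distribution used by Kur and Pathak [13], who attribute it to Fleury. Its beta law is an instance of the phenomenon found by Campi and Garatti [6].

Two steps are responsible for the exponent $3/2$. We condition on the primal and dual solutions together and estimate the inverse basis on a single vector. We then sum over the columns that are nearly active, whose expected number is $O(m)$.

## 2. Main Results

Subsection 2.1 reduces exactness to a comparison between slacks and a dual direction. Subsections 2.2 and 2.3 prove (1.3). Subsection 2.4 shows that its order is attained.

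### 2.1. Solutions of Problems (1.1) and (1.2)

Call $(A,b)$ *generic* if the following hold for all $S$ with $|S|=m$ and all $s\in\{\pm1\}^S$:

- $A_S$ is invertible;
- $A_S^{-1}b$ has no zero entry;
- $|a_j^\top A_S^{-\top}s|\ne1$ for $j\notin S$.

For fixed $b\neq0$, these conditions fail only on a proper algebraic set of matrices. They therefore hold almost surely whenever $A$ has a density.

The first lemma is the nondegenerate case of [23, Theorem 2.9]. It also applies when $n=m$.

**Lemma 2.1.** *Let $(A,b)$ be generic. There is exactly one pair $(S,s)$, called optimal, for which*

$$x:=A_S^{-1}b,\qquad y:=A_S^{-\top}s$$

*satisfy $\operatorname{sign}(x)=s$ and $|a_j^\top y|<1$ for all $j\notin S$. The unique solution $x^*$ of (1.1) is $x$ padded with zeros. With $\Delta y:=A_S^{-\top}x$, the following are equivalent for $\alpha>0$: $\alpha\ge\alpha_\infty$; $x_\alpha=x^*$; and*

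$$|a_j^\top(y+\alpha^{-1}\Delta y)|\le1\quad\text{for all }j\notin S.\tag{2.1}$$

*Proof.* The linear program (1.1) has an optimal basis, and genericity makes its primal and dual inequalities strict. Complementary slackness with $y$ confines every solution to $S$. Hence $x^*$ is unique, and $(S,s)$ is its support and sign pattern.

The point $x^*$ solves (1.2) if and only if some $y'$ satisfies $A^\top y'\in\partial\|x^*\|_1+x^*/\alpha$. The coordinates in $S$ force $y'=y+\alpha^{-1}\Delta y$, and the other coordinates give (2.1). Condition (2.1) is closed and convex in $\alpha^{-1}$, and it holds strictly at $\alpha^{-1}=0$. ∎

Put $w:=s-x/\mu$. Since $s^\top x=\|x\|_1$, we have $w^\top x=0$ and $\|w\|^2\le m$. Decompose

$$A_S^{-\top}w=\kappa y+z,\qquad z^\top y=0,$$

and for $j\notin S$ define

$$\Gamma_j:=2+\frac{\|A_S\|\,\|z\|}{\sqrt m}+|a_j^\top z|.\tag{2.2}$$

**Lemma 2.2.** *If $(A,b)$ is generic and $\alpha_\infty>t\mu$, then $1-|a_j^\top y|<\Gamma_j/t$ for some $j\notin S$.*

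*Proof.* From $x=\mu(s-w)$ we obtain $\Delta y=\mu((1-\kappa)y-z)$. Also $\kappa s=w-A_S^\top z$, so $|\kappa|\le1+\|A_S\|\|z\|/\sqrt m$. Thus $|a_j^\top\Delta y|\le\mu\Gamma_j$ for $j\notin S$. Now use the failure of (2.1) at $\alpha=t\mu$. ∎

### 2.2. Smooth Densities and the Optimal Basis

Restrict the density of a $1$-smooth matrix to a line parametrized by Frobenius arc length. If the restriction is integrable, its normalization satisfies the hypothesis of the next lemma.

**Lemma 2.3.** *Let $f$ be a positive probability density on $\mathbb R$ with $\log f(u)+u^2/2$ convex.*

(a) *$\int u^2f(u)\,du\ge1/2$.*

(b) *For $\theta>0$, put $\eta=\min\{\theta,L^{-1/2}\}$ and*

$$I=\{u:\theta-\eta\le|u|<\theta\},\qquad q=\int_If,\qquad q'=\int_{|u|\ge\theta}f .$$

*Then*

$$\sup_I f\le Cq\Big(\eta^{-1}+\sqrt{\log(1/q)}\Big),\qquad q\le C\Big(q'+\frac mn\Big).\tag{2.3}$$

*Proof.* Fix $u$. By convexity there is a number $k$ such that

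$$f(u+h)\ge f(u)e^{kh-h^2/2}\quad\text{for all }h.\tag{2.4}$$

Integration gives $f(u)\sqrt{2\pi}\,e^{k^2/2}\le1$. Hence $f\le(2\pi)^{-1/2}$ and $k^2\le2\log(1/f(u))$. A density bounded by $M$ has second moment at least $1/(12M^2)$, which proves (a).

Let $u\in I$. The set $I$ contains an interval of length $\eta/2$ with endpoint $u$. Integrating (2.4) over it gives $f(u)\le Cq(\eta^{-1}+|k|)$. If $f(u)\ge q$, then $k^2\le2\log(1/q)$. Otherwise $f(u)\le q/\eta$, because $\eta\le1$. This proves the first inequality in (2.3).

For the second, suppose that $u\in I$ and $f(u)\ge m/n$, so that $k^2\le2L$. By symmetry assume $u\ge0$. The interval $[\theta,\theta+L^{-1/2}]$ lies within distance $2L^{-1/2}$ of $u$, so (2.4) gives $f\ge cf(u)$ on it. Thus $q'\ge c\eta f(u)$. Consequently $q\le2\eta\sup_If\le2m/n+Cq'$. ∎

The optimal basis is selected from $\binom nm$ submatrices by a rule that depends on $A$. The next lemma controls its inverse without a union bound over those submatrices.

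**Lemma 2.4.** *If $A$ is $1$-smooth and $b\neq0$ is fixed, then*

$$\mathbb E\big[\|z\|^2\,\big|\,S,s,x,y,A_{S^c}\big]\le2m .$$

*Proof.* Fix a pair $(S,s)$, and define $x,y$ from $B:=A_S$ whether or not the pair is optimal. Its optimality is determined by $(x,y,A_{S^c})$. It therefore suffices to condition on values of these variables for which the pair is optimal. For such values, $w$ is fixed and $v:=s^\top x=b^\top y>0$. If $w=0$, as happens when $m=1$, then $z=0$. Assume $w\ne0$.

Given $A_{S^c}$, let $\rho_0$ be the density of $B$. Matrix inversion gives $B^{-1}$ the density $\rho_0(B)|\det B|^{2m}$. The pair $(x,y)=(B^{-1}b,B^{-\top}s)$ is a *linear* function of $B^{-1}$. Conditioning on it thus restricts this density to an affine space of dimension $(m-1)^2$.

Let $U,W\in\mathbb R^{m\times(m-1)}$ have orthonormal columns spanning $y^\perp$ and $x^\perp$, respectively. Choose $w/\|w\|$ as the first column of $W$. The solutions of $Bx=b$ and $B^\top y=s$ are exactly

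$$B=\frac{bs^\top}{v}+UXW^\top=[\,b\ \ U\,]\begin{pmatrix}v^{-1}&0\\0&X\end{pmatrix}[\,s\ \ W\,]^\top,\qquad X\in\mathbb R^{(m-1)\times(m-1)}.\tag{2.5}$$

Both outer factors are invertible because $v\ne0$. Hence $\det B$ is a constant multiple of $\det X$, and $B^{-1}$ is an injective affine function of $X^{-1}$. Inversion of $X$ has Jacobian $|\det X|^{-2(m-1)}$. The conditional density of $X$ is therefore proportional to

$$\rho_0(B)\,|\det X|^{2m-2(m-1)}=\rho_0(B)\,(\det X)^2.\tag{2.6}$$

Put $\tilde z=B^{-\top}w$. Since $b^\top\tilde z=x^\top w=0$, equation (2.5) gives $X^\top U^\top\tilde z=W^\top w$. Thus

$$\|z\|=\|U^\top\tilde z\|=\|X^{-\top}W^\top w\|=\|w\|/|\tau|,$$

where $\tau$ is the signed distance of the first column of $X$ from the span of the other columns.

Condition further on those other columns and on the projection of the first column onto their span. As $\tau$ varies, $A$ moves along a line at unit speed, and $\det X$ is proportional to $\tau$. By (2.6), $\tau$ has density proportional to $\tau^2f(\tau)$, where $f$ is the normalized restriction of $\rho$ to that line. This normalization is possible because $\rho$ is continuous and $\tau^2\rho$ is integrable on the line. By Lemma 2.3(a), the conditional mean of $\tau^{-2}$ is $1/\int\tau^2f\le2$. Finally, $\|w\|^2\le m$. ∎

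### 2.3. Exact Regularization with an Explicit Threshold

**Theorem 2.5.** *Let $1\le m<n$, let $A$ be $\sigma$-smooth, and fix $b\ne0$. For all $K\ge1$ and $t>0$,*

$$\mathbb P\Big(\alpha_\infty>t\mu,\ \ \|A\|_{(m)}\le K\sigma\sqrt m\Big)\le \frac{C\,K^2m^{3/2}\sqrt{\log(en/m)}}{t}.$$

*Proof.* Dividing $A$ and $b$ by $\sigma$ changes neither (1.1) nor (1.2), so assume $\sigma=1$. Put $R=K\sqrt m$ and $\mathcal G=\{\|A\|_{(m)}\le R\}$. Define

$$\theta=1/\|y\|,\qquad\eta=\min\{\theta,L^{-1/2}\},\qquad N=\{j\notin S:\ \theta|a_j^\top y|\ge\theta-\eta\}.$$

The identity $A_S^\top y=s$ implies $\theta\le\|A_S\|/\sqrt m$. Therefore

$$\theta\le2K\quad\text{and}\quad\theta/\eta\le2K\sqrt L\qquad\text{whenever }\|A_S\|\le2R.\tag{2.7}$$

*Step 1: reduction to the columns in $N$.* On $\mathcal G$ we have $\Gamma_j\le2+2R\|z\|$ for all $j\notin S$. Markov's inequality, (2.7), and Lemma 2.4 give

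$$\mathbb P\Big(\mathcal G,\ \max_{j\notin S}\theta\Gamma_j>t\eta\Big)\le\frac{2K\sqrt L}{t}\big(2+2R\sqrt{2m}\big)\le\frac{CK^2m\sqrt L}{t}.\tag{2.8}$$

By Lemma 2.2, it remains to bound $\sum_j\mathbb P(\mathcal V_j)$, where

$$\mathcal V_j:=\mathcal G\cap\{j\in N,\ 1-|a_j^\top y|<\Gamma_j/t\}.$$

*Step 2: deleting a column.* Let $y^j,z^j,\theta_j,\eta_j$ be the quantities defined above for the problem with column $j$ deleted. Put $u_j=\theta_ja_j^\top y^j$. By Lemma 2.1, $j\notin S$ if and only if $|u_j|<\theta_j$, and in that case the two problems have the same optimal pair. We may thus extend the definition of $\Gamma_j$ to every $j$ by using the basis of the deleted problem and $z^j$ in (2.2).

Let $A^j$ be $A$ with $a_j$ replaced by its component orthogonal to $y^j$. This matrix determines the deleted problem. It also determines $\Gamma_j$, because $z^j\perp y^j$. Given $A^j$, the variable $u_j$ has a density $f_j$ satisfying the hypothesis of Lemma 2.3. Apply that lemma with $\theta=\theta_j$, and call the resulting set and masses $I_j,q_j,q_j'$. Then

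$$q_j=\mathbb P(j\in N\mid A^j),\qquad q_j'=\mathbb P(j\in S\mid A^j).$$

Since $|S|=m$, the second inequality in (2.3) yields

$$\mathbb E|N|=\sum_j\mathbb Eq_j\le Cm.\tag{2.9}$$

Let $\mathcal H_j=\{\|A^j\|_{(m)}\le2R\}$. If $j\notin S$, then $\|A-A^j\|<\theta\le\|A_S\|$, and $A_S$ is a submatrix of both $A$ and $A^j$. Hence $\|A\|_{(m)}$ and $\|A^j\|_{(m)}$ differ by a factor of at most two when $j\notin S$. In particular, $\mathcal V_j\subset\mathcal H_j$.

Given $A^j$, the event $\mathcal V_j$ confines $u_j$ to a subset of $I_j$ of length at most $2\theta_j\Gamma_j/t$. The first inequality in (2.3), together with (2.7) for the deleted problem, gives

$$\mathbb P(\mathcal V_j)\le\frac{CK}{t}\,\mathbb E\Big[1_{\mathcal H_j}\Gamma_j\,q_j\big(\sqrt L+\sqrt{\log(1/q_j)}\big)\Big].\tag{2.10}$$

*Step 3: summation.* We apply the Cauchy–Schwarz inequality to the sum of (2.10), with weights $q_j$. The elementary inequality $q\log(1/q)\le q\log(n/m)+m/n$ and (2.9) give

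$$\sum_j\mathbb E\Big[q_j\big(\sqrt L+\sqrt{\log(1/q_j)}\big)^2\Big]\le CmL.\tag{2.11}$$

Both $\mathcal H_j$ and $\Gamma_j$ are determined by $A^j$. Using the comparison of norms in Step 2,

$$\sum_j\mathbb E\big[1_{\mathcal H_j}\Gamma_j^2q_j\big]=\mathbb E\sum_{j\in N}1_{\mathcal H_j}\Gamma_j^2\le\mathbb E\Big[1_{\{\|A\|_{(m)}\le4R\}}\sum_{j\in N}\Gamma_j^2\Big].$$

Split $N$ into at most $1+|N|/m$ blocks of size at most $m$. When $\|A\|_{(m)}\le4R$, this gives

$$\sum_{j\in N}|a_j^\top z|^2\le16K^2(m+|N|)\|z\|^2,$$

and hence $\sum_{j\in N}\Gamma_j^2\le C(m+|N|)(1+K^2\|z\|^2)$. The set $N$ is determined by $(S,y,A_{S^c})$. Lemma 2.4 and (2.9) therefore imply

$$\sum_j\mathbb E\big[1_{\mathcal H_j}\Gamma_j^2q_j\big]\le CK^2m\,(m+\mathbb E|N|)\le CK^2m^2.\tag{2.12}$$

Combining (2.10)–(2.12), we obtain

$$\sum_j\mathbb P(\mathcal V_j)\le\frac{CK}{t}\cdot Km\cdot\sqrt{mL}.$$

Adding (2.8) completes the proof. ∎

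**Corollary 2.6.** *Let $1\le m<n$ and $t>0$. In* (a) *and* (b)*, let $b\ne0$ be fixed.*

(a) *Let $A=\bar A+\sigma G$, where $\bar A$ is any fixed matrix and $G$ is standard Gaussian. With $\bar K=\|\bar A\|_{(m)}/(\sigma\sqrt m)$,*

$$\mathbb P(\alpha_\infty>t\mu)\le\frac{C(\bar K^2+L)\,m^{3/2}\sqrt L}{t}+e^{-mL}.$$

*If the columns of $\bar A$ have norm at most one, then $\bar K\le1/\sigma$.*

(b) *Let $n\le Mm$. Suppose the entries of $A$ are independent and centered, have fourth moments at most $M\sigma^4$, and have densities $e^{-V_{ij}}$ on $\mathbb R$ with $V_{ij}''\le\sigma^{-2}$. For every $\epsilon\in(0,1)$ there is a constant $C(M,\epsilon)$ such that $\alpha_\infty\le C(M,\epsilon)\,m^{3/2}\mu$ with probability at least $1-\epsilon$.*

(c) *Let $A$ be $\sigma$-smooth and $b=Ax^0+\varsigma g$, where $x^0$ is any fixed vector, $\varsigma>0$, and $g$ is an independent standard Gaussian vector. Then (1.3) holds with its right-hand side multiplied by $1+\sigma^2\|x^0\|^2/\varsigma^2$.*

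*Proof.* (a) The function $\log\rho+\|\cdot\|_F^2/(2\sigma^2)$ is affine. The standard bound $\mathbb P(\|G_S\|>2\sqrt m+u)\le e^{-u^2/2}$ [22] and the inequality $\binom nm\le e^{mL}$ give

$$\mathbb P\big(\|G\|_{(m)}>4\sqrt{mL}\big)\le e^{-mL}.\tag{2.13}$$

Take $K=\bar K+4\sqrt L$.

(b) The matrix is $\sigma$-smooth. By Latała's theorem [15], independent centered entries with fourth moments at most $M\sigma^4$ satisfy $\mathbb E\|A\|\le CM^{1/4}\sigma\sqrt n$. Use Markov's inequality to choose $K$, and then choose $t$.

(c) Conditioning on $b$ adds $-\|b-Ax^0\|^2/(2\varsigma^2)$ and a constant to $\log\rho$. Since $\|x^0\|^2\|A\|_F^2-\|Ax^0\|^2$ is convex in $A$, the conditional law is $\sigma'$-smooth with $\sigma'^{-2}=\sigma^{-2}+\|x^0\|^2/\varsigma^2$. Apply Theorem 2.5 conditionally, with $K\sigma/\sigma'$ in place of $K$. ∎

Part (b) includes logistic entries and Student entries with more than four degrees of freedom.

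### 2.4. The Gaussian Example

Let $A$ be standard Gaussian. By rotational invariance and homogeneity, the law of $\alpha_\infty/\mu$ is the same for all $b\ne0$. We may therefore take $b$ standard Gaussian and independent of $A$.

Let $\phi$ be the standard normal density, and put $\Psi(u)=\int_{-u}^u\phi$, $d=n-m$, and $\theta=1/\|y\|$. By symmetry, we condition on a particular optimal pair with $s=(1,\dots,1)^\top$. Let $\hat s=s/\sqrt m$, and let $W$ now have orthonormal columns spanning $s^\perp$. Write

$$x=\xi\hat s+Wr,\qquad\gamma=1+\xi^2,\qquad\omega=\theta^2y^\top\Delta y,\qquad\nu=\|\Delta y-\omega y\|.$$

In these variables, $\mu=(\xi^2+\|r\|^2)/(\sqrt m\,\xi)$.

**Lemma 2.7.** *In this setting, the following hold.*

(a) *The pair $(x,\theta)$ has density on $\mathbb R_+^m\times\mathbb R_+$ proportional to*

$$\gamma\,(\gamma+\|r\|^2)^{-(m+1)/2}\,\theta\,e^{-m\gamma\theta^2/2}\,\Psi(\theta)^d .$$

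(b) *There are a chi variable $\chi$ with three degrees of freedom and a standard normal $Z$, independent of each other and of $(x,\theta)$, such that*

$$\nu=\frac{\|r\|\sqrt{1+\|r\|^2/\gamma}}{\chi},\qquad\sqrt m\,\omega=\xi+\frac{\xi\|r\|^2}{\gamma}+\frac{\nu Z}{\sqrt\gamma}.$$

(c) *Given $(A_S,b)$, we have $a_j^\top\Delta y=\omega p_j+\nu Z_j$ for $j\notin S$, where $p_j=a_j^\top y$. These variables $p_j,Z_j$ are all independent. Each $Z_j$ is standard normal, and each $p_j$ has density $\theta\phi(\theta p)/\Psi(\theta)$ on $[-1,1]$.*

(d) *The variable $\beta:=1-\Psi(\theta)$ has the $\mathrm{Beta}(m,d+1)$ distribution.*

*Proof.* Given $(A_S,b)$ with $x>0$, optimality conditions each remaining column independently on $|a_j^\top y|<1$. This proves (c) and contributes the factor $\Psi(\theta)^d$.

Put $\hat y=\theta y$, and let $U$ have orthonormal columns spanning $y^\perp$. The columns of $A_S$ lie in the hyperplane $\{a:\hat y^\top a=\theta\}$, so

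$$A_S=\theta\hat ys^\top+U(h\hat s^\top+XW^\top),\qquad h\in\mathbb R^{m-1},\quad X\in\mathbb R^{(m-1)\times(m-1)}.$$

The affine Blaschke–Petkantschin formula [18, Theorem 7.2.7] says that, in these coordinates, Lebesgue measure is a constant times the volume of the simplex spanned by the columns times $d\theta\,d\hat y\,dh\,dX$. That volume is proportional to $|\det X|$. In addition, $db=|\det A_S|\,dx=\sqrt m\,\theta|\det X|\,dx$. Completing the square in $\|A_S\|_F^2+\|A_Sx\|^2$, we find that the joint density of $(\theta,x,h,X)$ is proportional to

$$\theta\,\Psi(\theta)^d(\det X)^2\exp\Big(-\frac12\Big[m\gamma\theta^2+\gamma\Big\|h+\frac{\xi Xr}{\gamma}\Big\|^2+\|X\|_F^2+\frac{\|Xr\|^2}{\gamma}\Big]\Big).$$

Substitute $X=X_0(I+rr^\top/\gamma)^{-1/2}$. Integrating over $h$ and $X_0$ gives the factor $\gamma^{-(m-1)/2}(1+\|r\|^2/\gamma)^{-(m+1)/2}$, which proves (a).

The matrix $X_0$ is independent of $(x,\theta)$ and has density proportional to $(\det X_0)^2e^{-\|X_0\|_F^2/2}$. By the distance argument in Lemma 2.4, $1/\|X_0^{-\top}k\|$ has the law of $\chi$ for every unit vector $k$. Write $\Delta y=\omega y+U\zeta$. The equation $A_S^\top\Delta y=x$ becomes

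$$X^\top\zeta=r,\qquad\sqrt m\,\omega=\xi-h^\top\zeta.$$

Given the other variables, $h$ is normal with mean $-\xi Xr/\gamma$ and covariance $I/\gamma$. This proves (b). When $m=1$, the variables $r,h,X$ are absent and $\nu=0$.

Multiplied by a constant depending only on $m$, the expression in (a) integrates to the probability that the chosen pair is optimal. That probability is $2^{-m}/\binom nm$. Applying this with $n+k$ in place of $n$ gives

$$\mathbb E\,\Psi(\theta)^k=\binom nm\Big/\binom{n+k}{m},\qquad k=1,2,\dots.$$

These are the moments of $\mathrm{Beta}(d+1,m)$, which proves (d). ∎

**Theorem 2.8.** *Let $1\le m<n$, let $A$ be standard Gaussian, and fix $b\ne0$. For every $t>0$,*

$$c\min\Big\{1,\frac{m^{3/2}\log(n/m)}{t}\Big\}\le\mathbb P(\alpha_\infty>t\mu)\le\frac{C\,m^{3/2}\log(n/m)}{t}.$$

*Proof.* Put $\Lambda=m\log(n/m)$, which is at least $\log2$.

*Step 1: the density of the slacks.* Let $D=2d\theta\phi(\theta)/\Psi(\theta)$, so that $D/d$ is the density of $|p_j|$ at $1$. Put $\lambda=2\phi/(1-\Psi)$. The identity

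$$1/\lambda(u)=\int_0^\infty e^{-uh-h^2/2}\,dh$$

shows that $\lambda$ increases, $\lambda(u)/u$ decreases, and $\lambda(u)\ge u$. Since $\log(1/\beta)=\int_0^\theta\lambda$, it follows that

$$\frac{d\beta\log(1/\beta)}{1-\beta}\le D\le\frac{2d\beta\log(1/\beta)}{1-\beta},\qquad\theta^2\le2\log(1/\beta).$$

By Lemma 2.7(d),

$$\mathbb E(D+\theta^2)\le2m\sum_{k=m+1}^n\frac1k+2\sum_{k=m}^n\frac1k\le C\Lambda.\tag{2.14}$$

The variable $T=(1-\beta)/\beta$ is a ratio of independent gamma variables with shapes $d+1$ and $m$. Hence $T\le Cd/m$ with probability at least $0.9$. Since $D\ge d\log(1+T)/T$, a decreasing function of $T$,

$$\mathbb P(D\ge c\Lambda)\ge0.9.\tag{2.15}$$

*Step 2: the shape of $x$.* Given $(\xi,\theta)$, the vector $x$ lies in the simplex $\{x\ge0:\sum_ix_i=\sqrt m\,\xi\}$, with density proportional to $(\gamma+\|r\|^2)^{-(m+1)/2}$. Under the uniform law on this simplex, $\|r\|^2$ has mean $\xi^2(m-1)/(m+1)$. A weight that decreases in $\|r\|$ can only reduce the mean, so

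$$\mathbb E[\|r\|^2\mid\xi,\theta]\le\xi^2.\tag{2.16}$$

Let $m\ge2$. At least half of the simplex satisfies $\|r\|^2\le2\xi^2$, and there the density is at least $3^{-(m+1)/2}$ times its maximum. The simplex has volume at least $(\xi/\sqrt m)^{m-1}$. The ball $\|r\|\le\epsilon\xi$ has volume at most $(C\epsilon\xi/\sqrt m)^{m-1}$. Therefore $\mathbb P(\|r\|\le\epsilon\xi)\le(C\epsilon)^{m-1}$. With (2.16), this gives

$$\mathbb P(c\xi\le\|r\|\le C\xi)\ge0.9\qquad(m\ge2).\tag{2.17}$$

*Step 3: the upper bound.* Put $\delta=(|\omega|+\nu)/(t\mu)$. If (2.1) fails at $j$ for $\alpha=t\mu$, then $1-|p_j|<\delta(1+|Z_j|)$. Given $(A_S,b)$, Lemma 2.7(c) implies

$$\mathbb P(1-|p_j|<\epsilon\mid A_S,b)\le(D/d)\,\epsilon\,e^{\theta^2\epsilon}.$$

If $\theta^2\delta\le1$, a union bound gives conditional failure probability at most $CD\delta$. Otherwise that probability is at most $1\le\theta^2\delta$. Thus

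$$\mathbb P(\alpha_\infty>t\mu)\le C\,\mathbb E[(D+\theta^2)\delta].$$

Lemma 2.7(b) gives $\nu\le(\|r\|+\|r\|^2/\xi)/\chi$ and $|\omega|\le\xi+\|r\|^2/\xi+\nu|Z|$. Using $\mu\ge\xi/\sqrt m$, $\mathbb E\chi^{-1}<\infty$, and (2.16), we obtain $\mathbb E[\delta\mid\xi,\theta]\le C\sqrt m/t$. The upper bound follows from (2.14).

*Step 4: the lower bound.* Intersect the events in (2.15) and (2.17) with the independent event $\{\chi\le1,\ Z\ge0\}$, omitting (2.17) when $m=1$. The intersection has probability at least $c$. On it,

$$\omega\ge0,\qquad\omega+\nu\ge c\xi,\qquad\mu\le C\xi/\sqrt m,$$

so $\delta\ge c\sqrt m/t$. Condition (2.1) then fails at $j$ whenever

$$\operatorname{sign}(p_j)Z_j\ge1\quad\text{and}\quad|p_j|>1-\tfrac12\min\{1,\delta\}.$$

The density of $|p_j|$ is at least $D/d$ throughout $[0,1]$. Given $(A_S,b)$, these $d$ events are independent, and each has probability at least $c(D/d)\min\{1,\delta\}$. At least one occurs with conditional probability at least

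$$1-\exp\big(-c\Lambda\min\{1,\sqrt m/t\}\big)\ge c\min\{1,\sqrt m\,\Lambda/t\}.\qquad∎$$

Take $n=2m$ and $K=4\sqrt L$. By (2.13) and Theorem 2.8, the left-hand side of (1.3) is then at least $c\min\{1,m^{3/2}/t\}-e^{-mL}$. The exponent $3/2$ in Theorem 2.5 is thus the smallest possible.

## 3. Discussions and Conclusions

Theorem 2.5 replaces the finite but unspecified parameter of [23] by an explicit one for smoothly distributed matrices. Suppose $B_0$ is any upper bound on $\|x^*\|_\infty$; the $\ell_1$-norm of a feasible point is one such bound. Then

$$\alpha=C\epsilon^{-1}K^2m^{3/2}\sqrt{\log(en/m)}\;B_0$$

makes (1.2) exact, except with probability at most $\epsilon+\mathbb P(\|A\|_{(m)}>K\sigma\sqrt m)$. By Corollary 2.6(a), a rule of this kind applies after a small Gaussian perturbation of any matrix. The guarantee concerns the perturbed problem.

Theorem 2.8 shows that a large parameter is really needed. For a Gaussian matrix with $n=2m$ and a fixed right-hand side, the threshold exceeds $m^{3/2}\mu$ with probability bounded away from zero. The dimension-free rules available for exactly sparse signals do not extend to this setting.

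Three questions remain open here. First, the dependence on $K$ may be improvable. For $m=1$ and $n=2$ one has $\alpha_\infty/\mu=\min_j|a_j|\big/\big||a_1|-|a_2|\big|$, so perturbing $\bar A=(1,1)$ shows that at least the first power of $K$ is necessary. Second, for Gaussian matrices with $n\gg m$, the general bound exceeds the order in Theorem 2.8 by a factor $\sqrt{\log(n/m)}$. Third, smoothness excludes Bernoulli and uniform entries, and Corollary 2.6(c) excludes noiseless measurements $b=Ax^0$. These cases require other arguments.
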